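# Recognizing Sequence Independent Lifting for Flow Covers with Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shebalov and Klabjan introduced a flow cover inequality for a single row with continuous variables, binary variables and variable upper bounds, and showed that its lifting function is NP-hard to evaluate. We ask when this function is superadditive on nonnegative arguments, so that lifting is sequence independent. We give necessary and sufficient conditions for minimal covers, those in which changing any one binary variable removes the excess. If all upper bounds are nondecreasing, the conditions can be checked by sorting, although the function remains NP-hard to evaluate on covers that satisfy them. If decreasing bounds are also allowed, the problem for minimal covers is NP-complete. Without minimality it is $\Pi_2^p$-complete, even for nondecreasing bounds. The hardness results assume binary encoding and hold for inequalities that define facets of the set restricted to the cover.

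## 1 Introduction

In lot-sizing and network design models an activity often consumes capacity twice, through its flow and through its set-up. Cutting planes for such models are obtained by writing an inequality for a few variables and lifting the others. When the lifting function is superadditive, each variable can be lifted separately and nothing is lost; see Wolsey (1977), Gu et al. (2000) and Atamtürk (2004). Otherwise one must choose a lifting order or settle for a weaker function.

We consider the set $S^0$ described by

$$
\begin{aligned}
\sum_{i\in C}(x_i+b_iy_i)&\le d\\
0\le x_i&\le u_i+v_iy_i && i\in C_w\\
0\le x_i&\le u_i-v_iy_i && i\in C_b\cup C_v\\
y&\text{ binary},
\end{aligned}
$$

where $C_w,C_b,C_v$ partition $C$ and all data are nonnegative rationals. We have $b_i\ge v_i$ on $C_b$, $b_i<v_i$ on $C_v$, and $u_i\ge v_i$ on both. This is the set that remains in Shebalov and Klabjan (2006) once the variables outside a cover $C$ are fixed.

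Two special cases of their flow cover inequality behave in opposite ways. Without set-ups and constant bounds it is the classical flow cover inequality, whose lifting function is superadditive on $[0,d]$ (Gu et al. (1999)). Marchand and Wolsey (1999) obtain the same property for covers with one unbounded continuous variable. Without flows, a minimal cover gives the knapsack cover inequality, whose lifting function usually is not superadditive. Approximations for that case are given by Gu et al. (2000), Letchford and Souli (2019) and Prasad et al. (2024).

In all these cases the function has a closed form that can be inspected. In between, Shebalov and Klabjan prove that it is NP-hard to evaluate, and they replace it by lower bounds. This raises the question of whether one can tell when a replacement is needed at all. Earlier complexity results concern individual lifted inequalities. Hartvigsen and Zemel (1992) show that testing the validity of a lifted cover inequality is coNP-complete, and Chen and Dai (2021) show that sequential lifting is NP-hard. We know of no published work on recognizing superadditivity for these covers.

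The answer is summarized below. Minimal covers are defined in Section 2.1.

| Covers | Deciding superadditivity on $[0,d]$ | Result |
|---|---|---|
| minimal, with $C_b=\emptyset$ or $C_v\neq\emptyset$ | $O(p\log p)$ operations, where $p$ is the size of $C$ | Theorem 2 |
| minimal | NP-complete | Theorem 3 |
| arbitrary, even with $C=C_w$ and $u=0$ | $\Pi_2^p$-complete | Theorem 4 |

Section 2 writes the lifting function as a minimum over subsets of the cover. Section 3 characterizes superadditivity for minimal covers and derives the first two lines of the table. It also shows that the polynomial test does not come from an easy lifting function. Section 4 treats general covers.

## 2 The lifting function

We write $[k]=\{1,\dots,k\}$, $t^+=\max\{t,0\}$ and $w(T)=\sum_{i\in T}w_i$, and we set $p=|C|$.

### 2.1 Flow cover inequality

Let $y^\emptyset$ equal 1 on $C_w\cup C_b$ and 0 on $C_v$. For $T\subseteq C$, let $y^T$ be obtained from $y^\emptyset$ by changing the coordinates in $T$. Let $c(T)\ge0$ be the sum of the upper bounds on the $x_i$ at $y^T$. We assume throughout that $C$ is a *cover*, meaning that

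$$\lambda=c(\emptyset)+\sum_{i\in C}b_iy_i^\emptyset-d>0 .$$

Define

$$
(w_i,\beta_i)=\begin{cases}(b_i+v_i,\;b_i)&i\in C_w\\ (b_i-v_i,\;b_i)&i\in C_b\\ (v_i-b_i,\;-b_i)&i\in C_v,\end{cases}
\qquad \bar w_i=(w_i-\lambda)^+ .
$$

At $y^T$ the left-hand side of the row can be as large as $d+\lambda-w(T)$, if only the bounds on $x$ are imposed. We call $w_i$ the *weight* of item $i$. The cover is *minimal* if $w_i\ge\lambda$ for all $i\in C$.

The flow cover inequality, valid for $S^0$ by Theorem 1 of Shebalov and Klabjan (2006), is

$$\sum_{i\in C}(x_i+b_iy_i)+\sum_{i\in C_w\cup C_b}\bar w_i(1-y_i)+\sum_{i\in C_v}\bar w_iy_i\le d. \tag{1}$$

At $y^T$ its last two sums add up to $\bar w(T)$. All of our hardness constructions satisfy the hypotheses of the following statement.

**Proposition 1.** If $C_v=\emptyset$, $b(C)<d$, and every $x_i$ has a positive upper bound at $y_i=1$, then (1) defines a facet of $\operatorname{conv}S^0$.

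*Proof.* We have $0<d-b(C)<c(\emptyset)$. Hence the points of $S^0$ with $y=y^\emptyset$ and $x(C)=d-b(C)$ span an affine space of dimension $p-1$, and they satisfy (1) at equality.

For each $i$ there is a point with $y=y^{\{i\}}$ and row value $\min\{d,d+\lambda-w_i\}=d-\bar w_i$. These points are also tight, and they add $p$ dimensions. The feasible point $(0,y^\emptyset)$ is not tight. $\square$

### 2.2 Lifting function and sequence independence

For $z\le d$, the *lifting function* $f(z)$ is the smallest slack of (1) over the set obtained from $S^0$ by replacing $d$ with $d-z$ in the row. It is nondecreasing.

Let $r(T)=d-\sum_i b_iy_i^T$ be the room left by the set-ups. Then

$$r(T)=r(\emptyset)+\beta(T)=w(T)-\lambda+c(T),\qquad\text{so}\qquad w(T)-\lambda\le r(T)\le d. \tag{2}$$

We say that $T$ is *admissible* for $z$ if $z\le r(T)$.

**Proposition 2.** For $z\le d$ we have $f(z)=\min\{f_T(z):T\text{ admissible for }z\}$, where

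$$f_T(z)=\max\{z,\;w(T)-\lambda\}-\bar w(T). \tag{3}$$

*Proof.* The vector $y^T$ is feasible exactly when $z\le r(T)$. The largest feasible row value is then $\min\{d-z,\,d+\lambda-w(T)\}$. Subtracting this value and $\bar w(T)$ from $d$ gives (3). $\square$

We call $f$ *superadditive* if $f(z_1)+f(z_2)\le f(z_1+z_2)$ whenever $z_1,z_2\ge0$ and $z_1+z_2\le d$.

Negative arguments are excluded for a simple reason. By (3), $f(z)=-\lambda$ for $z\le-\lambda$. Taking $z_2$ very negative shows that superadditivity on $(-\infty,d]$ would force $f(z_1)\le0$ for every $z_1$.

On $[0,d]$ the property is equivalent to sequence independence in the following sense. Suppose that binary variables with coefficients $z_j\in[0,d]$ are added to the row and lifted from zero, one at a time.

- If $f$ is superadditive, every order gives the coefficients $f(z_j)$ (Wolsey (1977), Gu et al. (2000)).
- If $f(z_1)+f(z_2)>f(z_1+z_2)$, add two variables with coefficients $z_1$ and $z_2$. The one lifted first receives its value of $f$ and the other receives less, so the two orders give different inequalities.

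**Example.** Let $S^0$ be given by

$$x_1+x_2+x_3+12y_1+16y_2+6y_3\le38,\qquad 0\le x_1\le8y_1,\quad 0\le x_2\le2y_2,\quad 0\le x_3\le 2y_3 .$$

Here $\lambda=8$ and $w=(20,18,8)$, so the cover is minimal. Proposition 2 gives

$$
f(z)=\begin{cases}0&0\le z\le12\\ z-12&12\le z\le16\\ z-10&16<z\le18\\ 8&18\le z\le30\\ z-22&30\le z\le32\\ 16&32<z\le38.\end{cases}
$$

We will see that $f$ is superadditive in spite of its jumps.

Now change the data to $b=(12,17,5)$ and $v=(8,1,3)$. This keeps $\lambda$ and $w$, but $f(16.5)=6.5$ and $f(33)=11$. The modified function is not superadditive. $\square$

## 3 Sequence independent lifting from minimal covers

In this section $C=[p]$ is minimal and $w_1\ge\dots\ge w_p\ge\lambda$. Formula (3) becomes

$$f_T(z)=\max\{(|T|-1)\lambda,\;z-\bar w(T)\}. \tag{4}$$

We define

$$a_k=w([k])-\lambda,\qquad \nu_k=w_2+\dots+w_{k+1}=a_{k+1}-a_1,\qquad r_1=r(\{1\}),$$

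and, for $p\ge2$,

$$h=\min\{w_1-w_2,\;(w_1-r_1)^+\}.$$

By (2), $0\le a_1\le r_1$ and $a_p\le d$. Taking $T=[k]$ in (4) gives

$$f(z)\le(k-1)\lambda\qquad\text{for } z\le a_k. \tag{5}$$

### 3.1 Characterization of superadditivity

**Theorem 1.** The lifting function of a minimal cover is superadditive if and only if both of the following hold.

- **(A)** For every $k\in[p-1]$ there is $T\subseteq C$ with $|T|\le k$, $\bar w(T)\ge\nu_k-k\lambda$ and $r(T)\ge\nu_k$.
- **(B)** Every $l\ne1$ satisfies $\beta_l\le r_1$ or $w_l\le w_1-2h$.

The proof splits an optimal set for $z_1+z_2$ into two sets. Condition (A) is useful because it lets us ignore admissibility for any part that avoids the heaviest item.

**Lemma 1.** Assume (A). Let $j\in[p-1]$, $a_j\le z<a_{j+1}$ and $|U|\le j$. If $U$ is admissible for $z$, or if $1\notin U$, then $f(z)\le z-\bar w(U)$.

*Proof.* We have $z\ge a_j\ge w(U)-\lambda$, so (3) settles the case in which $U$ is admissible.

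If $1\notin U$, then $\bar w(U)\le\nu_j-j\lambda$. It therefore suffices to show that $f(z)\le z-\nu_j+j\lambda$. For $z\ge\nu_j$ this follows from (5). For $z<\nu_j$, the set given by (A) with $k=j$ is admissible, and the first case applies to it. $\square$

*Proof of Theorem 1.* **Necessity of (A).** By (4), $f(z')>0$ for all $z'>a_1$. Let $0\le z<\nu_k$ and $z'=a_{k+1}-z>a_1$. Superadditivity and (5) give

$$f(z)\le f(a_{k+1})-f(z')<k\lambda .$$

Let $z$ increase to $\nu_k$. Some set $T$ attains the minimum in Proposition 2 along a whole sequence of such values. This set has $r(T)\ge\nu_k$. By (4) it also has $|T|\le k$ and $\nu_k-\bar w(T)\le k\lambda$.

**Necessity of (B).** Suppose that $\beta_l>r_1$ and $w_l>w_1-2h$ for some $l\neq 1$. Then $h>0$, and $\mu=(w_1+w_l)/2$ satisfies

$$\mu>w_1-h\ge\max\{w_2,r_1\}.$$

Put $z=\max\{r_1+\varepsilon,\;\mu-\lambda/2\}$, where $\varepsilon>0$ is small. Then $r_1<z<\mu$.

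By (2), $2\mu-\lambda\le r(\{1,l\})=r_1+\beta_l$. Since also $2r_1<r_1+\beta_l$, the set $\{1,l\}$ is admissible for $2z$. In particular $2z\le d$, and (3) gives

$$f(2z)\le2(z-\mu+\lambda).$$

The set $\{1\}$ is not admissible for $z$. Hence (4) gives

$$f(z)\ge\min\{\lambda,\;z-w_2+\lambda\}>z-\mu+\lambda .$$

Thus $2f(z)>f(2z)$.

**Sufficiency.** Let $z_1,z_2\ge0$ and $z=z_1+z_2\le d$. Let $T$ be admissible for $z$ with $f(z)=f_T(z)$. If $z_1<a_1$, then $f(z_1)\le0$ by (5), and monotonicity finishes the argument. By symmetry we may assume $z_1,z_2\ge a_1$.

Suppose that $z_1\ge a_p$. Since $T$ is admissible for $z_1$, we have $f(z_1)\le z_1-\bar w(T)$. We also have $f(z_2)\le z_2$, by the same argument if $z_2\ge a_p$ and by Lemma 1 with $U=\emptyset$ otherwise. The sum is at most $z-\bar w(T)\le f(z)$. The case $z_2\ge a_p$ is symmetric.

We may now assume that $a_j\le z_1<a_{j+1}$ and $a_k\le z_2<a_{k+1}$ with $j,k\in[p-1]$. If $|T|>j+k$, then (4) and (5) give $f(z_1)+f(z_2)\le(j+k)\lambda\le f(z)$. For $|T|\le j+k$ we prove

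$$f(z_1)+f(z_2)\le z-\bar w(T), \tag{6}$$

which suffices by (4).

If $1\notin T$, partition $T$ into sets of sizes at most $j$ and $k$, and apply Lemma 1 to both.

Otherwise let $J=T\setminus\{1\}$. Partition $J$ into $J_1,J_2,L$ with $|J_1|\le j-1$ and $|J_2|\le k-1$, as follows. If $|J|\le j+k-2$, take $L=\emptyset$. If $|J|=j+k-1$, take $L=\{l\}$, where we are free to choose $l\in J$. Let $T_1=\{1\}\cup J_1$ and $T_2=\{1\}\cup J_2$. We consider three cases.

1. *$L$ can be chosen with $\beta(L)\le r_1$.* This includes $L=\emptyset$. By (2),
$$r(T_1)+r(T_2)=r(T)+r_1-\beta(L)\ge z_1+z_2 .$$
So $T_1$ is admissible for $z_1$ or $T_2$ is admissible for $z_2$, and by symmetry we assume the former. The set $T\setminus T_1=J_2\cup L$ avoids item 1 and has at most $k$ elements. Applying Lemma 1 to $T_1$ and $T\setminus T_1$ gives (6).

In the remaining cases $|J_1|=j-1$, $|J_2|=k-1$, and every $i\in J$ has $\beta_i>r_1$. By (B), every $i\in J$ then has $w_i\le w_1-2h$.

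2. *$h=w_1-w_2$.* Choose $l=2$ if $2\in J$, and choose any $l\in J$ otherwise. The sets $\{2\}\cup J_1$ and $\{2\}\cup J_2$ avoid item 1 and have sizes $j$ and $k$. Their $\bar w$-values add up to
$$\bar w(T)+2w_2-w_1-w_l=\bar w(T)+(w_1-2h-w_l)\ge\bar w(T).$$
Lemma 1 gives (6).

3. *$h=(w_1-r_1)^+$.* Every $i\in J$ has $\beta_i>r_1\ge w_1-h\ge w_i$. Therefore
$$r(T_1)=r_1+\beta(J_1)\ge w(T_1)-h=\bar w(T_1)+j\lambda-h .$$
If $T_1$ is admissible for $z_1$, Lemma 1 gives $f(z_1)\le z_1-\bar w(T_1)$. If it is not, then $f(z_1)\le j\lambda<z_1-\bar w(T_1)+h$ by (5). In either event $f(z_1)\le z_1-\bar w(T_1)+h$, and the same holds for $z_2$ and $T_2$. Hence
$$f(z_1)+f(z_2)\le z-\bar w(T)-(w_1-w_l)+2h\le z-\bar w(T). \qquad\square$$

If $C_v=\emptyset$, adding an item to $T$ decreases neither $\bar w(T)$ nor $r(T)$. Condition (A) then takes the following form.

$$\text{For every }k\in[p-1]\text{ there is }T\text{ with }|T|=k,\ \ w(T)\ge\nu_k\ \text{ and }\ r(T)\ge\nu_k. \tag{7}$$

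### 3.2 Covers with a polynomial test

Condition (7) consists of $p-1$ knapsack problems with a cardinality constraint. Under the hypotheses of the next theorem, if all of them are feasible, then all of them have greedy solutions. The last hypothesis is the minimal cover version of the compatible orders of Shebalov and Klabjan (2006).

**Theorem 2.** Let $C$ be minimal. Assume that $C_b=\emptyset$, or $C_v\ne\emptyset$, or $b_1\ge\dots\ge b_p$. Then $f$ is superadditive if and only if (B) holds and

$$r([k+1])-\min_{i\le k+1}\beta_i\ge\nu_k\qquad\text{for all }k\in[p-1]. \tag{8}$$

These conditions can be checked in $O(p\log p)$ operations.

*Proof.* Inequality (8) says that $r(T)\ge\nu_k$ for some set $T=[k+1]\setminus\{i\}$ with $i\le k+1$. Such a set has $k$ elements and $w(T)\ge\nu_k$, so (8) implies (A). It remains to prove the converse.

Suppose that $g\in C_v$. Take $i=g$ if $g\le k+1$, and $i=1$ otherwise. Then $g\notin T$, so $c(T)\ge u_g\ge v_g\ge w_g\ge\lambda$. By (2), $r(T)\ge w(T)\ge\nu_k$. Thus (8) always holds when $C_v\neq\emptyset$.

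Now let $C_v=\emptyset$ and assume (7). If $b_1\ge\dots\ge b_p$, then $[k]$ maximizes $r$ among sets of size $k$, and (8) follows.

Finally let $C=C_w$, so that $\beta_i\le w_i$ for all $i$. We use downward induction on $k$. For $k=p-1$, every set of size $k$ has the required form.

Let $k<p-1$, and suppose that $r([k+2]\setminus\{i'\})\ge\nu_k+w_{k+2}$ for some $i'\le k+2$. If $i'\le k+1$, deleting item $k+2$ lowers $r$ by at most $w_{k+2}$, which proves (8) for $k$.

Otherwise $r([k+1])\ge\nu_k+w_{k+2}$. Let $i$ minimize $\beta_i$ over $[k+1]$. There are two possibilities.

- If $\beta_i\le w_{k+2}$, then (8) is immediate.
- If $\beta_i>w_{k+2}$, then $\beta_i>w_l\ge\beta_l$ for every $l\ge k+2$. So $[k+1]\setminus\{i\}$ maximizes $r$ among sets of size $k$, and (7) gives (8).

After sorting, (8) and (B) require only prefix sums and prefix minima. $\square$

For nondecreasing bounds the test is easy to state in the original data.

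**Corollary 1.** Let $C=C_w$ be minimal, and let $\gamma_k=w_1-\lambda+u(C)+\sum_{i>k}v_i$. Then $f$ is superadditive if and only if

1. $\min\{b_1,\dots,b_k\}\le\gamma_k$ for $k=2,\dots,p$, and
2. every $l\ge2$ with $b_l>\gamma_1$ satisfies $w_1-w_l\ge2\min\{w_1-w_2,(w_1-\gamma_1)^+\}$.

*Proof.* By (2), $r([k])-\nu_{k-1}=\gamma_k$ for $k\ge2$, and $r_1=\gamma_1$. Substitute these values in (8) and (B). $\square$

For $b=0$ both conditions hold, in agreement with Gu et al. (1999). For $u=v=0$ they reduce to $w_2\le w_1-\lambda$. This is the case in which the knapsack approximation of Gu et al. (2000) is exact.

**Example (continued).** For the original data $\gamma=(16,14,12)$. Condition 1 reads $12\le14$ and $6\le12$, and no $b_l$ exceeds $\gamma_1$. So $f$ is superadditive. For the modified data $b_2=17>\gamma_1=16$ and $w_1-w_2=2<4$, so condition 2 fails. $\square$

### 3.3 Evaluating a superadditive lifting function

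The next two reductions use the following form of the subset-sum problem.

> We are given $n=2m$ integers $q_1,\dots,q_n\in[M,2M]$ and a target $0<t\le nM$, such that every $J$ with $q(J)=t$ has $m$ elements. Is there such a $J$?

This problem is NP-hard. Take an ordinary instance (Karp (1972)) with positive integers $s_1,\dots,s_m$ and target $0<s_0\le\sum_{i\ge1}s_i$. Set $M=1+\sum_{i\ge1}s_i$, use the numbers $M+s_i$ together with $m$ copies of $M$, and let $t=mM+s_0$.

We write $Q=\sum_iq_i$. For a set $J$ of items made from the numbers $q_i$, the symbol $q(J)$ denotes the sum of those numbers.

**Proposition 3.** Evaluating $f$ is NP-hard even for minimal covers with $C=C_w$ and $u=0$ for which (1) defines a facet and $f$ is superadditive.

*Proof.* Let $\lambda=2Q+1$. Item 1 has $w_1=6\lambda$ and $v_1=\lambda$. For each $q_i$ there is an item with $w=3\lambda+q_i$ and $v=2q_i$. Set $u=0$, $b=w-v$ and $d=w(C)-\lambda$. The cover is minimal. Since $d-b(C)=v(C)-\lambda>0$, Proposition 1 applies.

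Every $l\neq1$ has $w_l\le w_1-2\lambda$. As $h\le\lambda$ by (2), condition (B) holds. Also $r([k])\ge a_k\ge\nu_k$, so (A) holds. Hence $f$ is superadditive.

Consider $z=(3m+5)\lambda+2Q-t$, which lies in $[0,d]$. If $T=\{1\}\cup J$ with $|J|=m$, then (2) and (4) give

$$r(T)=z+t-q(J),\qquad f_T(z)=m\lambda+2Q-t-q(J).$$

Such a set is admissible exactly when $q(J)\le t$.

Any other set $T$ has $|T|\ge m+2$ or $\bar w(T)\le(2m+3)\lambda+Q$. In both cases $f_T(z)\ge(m+1)\lambda>m\lambda+2(Q-t)$. Therefore $f(z)\le m\lambda+2(Q-t)$ if and only if $q(J)=t$ for some $J$. $\square$

A superadditive $f$ is the only non-dominated superadditive function below $f$ on $[0,d]$. Consequently, unless P = NP, no polynomial algorithm evaluates a non-dominated approximation on $[0,d]$ for every minimal cover. This statement concerns $[0,d]$ only. The approximations of Shebalov and Klabjan (2006) are also required to be superadditive for negative arguments.

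### 3.4 Covers with increasing and decreasing bounds

The induction in Theorem 2 uses $\beta_i\le w_i$, which can fail on $C_b$. We show that the problem then becomes hard.

**Theorem 3.** Deciding whether the lifting function of a minimal cover is superadditive is NP-complete. It remains NP-hard when (1) defines a facet.

*Proof.* The $p-1$ sets in (A) form a certificate, and (B) can be checked directly.

For hardness, take the subset-sum instance of Section 3.3. Let $N=3n$, $\lambda=M+n+2t$ and $W=3\lambda$. The cover consists of the following items.

| Items | Class | $b$ | $v$ | $u$ | $w$ |
|---|---|---|---|---|---|
| item 1 | $C_w$ | $W-M+t$ | $M$ | $0$ | $W+t$ |
| $N$ identical items | $C_w$ | $W-M$ | $M$ | $0$ | $W$ |
| one item for each $q_i$ | $C_b$ | $W-M+q_i$ | $2q_i-M$ | $2q_i-M+1$ | $W-q_i$ |

Set $d=b(C)+NM-2t$. Since $c(\emptyset)=(N+1)M+n$, the excess of the cover is indeed $\lambda$. All weights are at least $\lambda$, and Proposition 1 applies.

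Let $|T|=k$ and $J=T\cap C_b$. Put $\chi=1$ if $1\in T$, and $\chi=0$ otherwise. Then

$$w(T)=kW+\chi t-q(J),\qquad r(T)=kW+(N-k)M-2t+\chi t+q(J). \tag{9}$$

In particular $r_1=W+(N-1)M-t\ge w_1$. So $h=0$ and (B) holds. By Theorem 1, superadditivity is equivalent to (7). Note that $\nu_k=kW$ for $k\le N$.

Suppose that (7) holds. For $k=N$, formula (9) gives $2t-\chi t\le q(J)\le\chi t$. Hence $\chi=1$ and $q(J)=t$.

Conversely, let $q(J)=t$. We exhibit a set for each $k$ in (7).

1. For $k\le n$, take $T=[k]$. It works by (9), because $(N-k)M\ge t$.
2. For $n<k\le N$, take item 1, the set $J$, and $k-1-|J|$ of the identical items. Then $w(T)=kW$ and $r(T)\ge kW$.
3. Suppose that $T$ works for some $k$ with $N\le k<p-1$. Add any $i\in[k+1]\setminus T$. Item $k+2$ belongs to $C_b$, so $\beta_i\ge W-M\ge w_{k+2}$. Also $w_i\ge w_{k+2}$. Since $\nu_{k+1}=\nu_k+w_{k+2}$, the enlarged set works for $k+1$. $\square$

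## 4 Sequence independent lifting from general covers

Items with $w_i<\lambda$ contribute nothing to the last two sums in (1), but they affect which sets are admissible. Their subset sums can create many separate jumps in $f$. We show that a characterization with short certificates, like Theorem 1, is then impossible unless the polynomial hierarchy collapses to NP.

We use the following result of Eggermont and Woeginger (2013). Given positive integers $q_1,\dots,q_n$, $R$ and $\rho\le n$, it is $\Sigma_2^p$-complete to decide whether some integer $s$ with $R\le s<R+2^\rho$ is not the sum of a subset of the $q_i$. Caprara et al. (2014) use the same problem to prove hardness of bilevel knapsack problems.

**Theorem 4.** Deciding whether the lifting function of a cover is superadditive is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard when $C=C_w$, $u=0$, exactly two items have $w_i>\lambda$, and (1) defines a facet.

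*Proof.* Membership in $\Pi_2^p$ is proved in Appendix A. For hardness, let $H=2^\rho$ and $Q=\sum_iq_i$. We construct a cover for which $f$ is superadditive if and only if all of $R,\dots,R+H-1$ are subset sums.

If $R+H-1>Q$, we output the modified cover of the Example. Otherwise $R,H\le Q$. Put $\lambda=2Q+1+H$ and $\varepsilon=1/(4n+4)$, and use the following items.

| Item | $w$ | $v$ |
|---|---|---|
| $1$ | $4\lambda+\tfrac18$ | $\lambda$ |
| $2$ | $4\lambda$ | $\varepsilon$ |
| $e$ | $1$ | $1$ |
| $g$ | $2Q+1-R$ | $Q$ |
| one item for each $q_i$ | $q_i$ | $\varepsilon$ |

Set $u=0$, $b=w-v\ge0$ and $d=w(C)-\lambda$. Proposition 1 applies because $v(C)>\lambda$. The items in $L=C\setminus\{1,2\}$ have integer weights below $\lambda$. Let $a=w_1-\lambda=\bar w_1$.

Call a number $t$ *reachable* if some $J\subseteq L$ satisfies

$$w(J)\le t\le w(J)+v(L\setminus J).$$

For reachable $t$, the sets $\{1\}\cup J$ and $\{1,2\}\cup J$ show, by (2) and (3), that

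$$f(a+t)\le t,\qquad f(a+w_2+t)\le\lambda+t. \tag{10}$$

Both arguments are at most $d$, since they have admissible sets.

The empty set reaches $[0,Q+1]$, and the set of all $q$-items reaches $[Q,2Q+1]$. If $s$ is a subset sum, then $g$ together with the corresponding $q$-items reaches $[w_g+s,\,w_g+s+1]$. Since $w_g+R=2Q+1$, we obtain the following for every integer $s\ge R$.

$$\text{If }R,\dots,s-1\text{ are all subset sums, then every }t\in[0,w_g+s]\text{ is reachable.} \tag{11}$$

We consider two cases.

**1. Every integer in the interval is a subset sum.** Since $w_g+R+H=\lambda$, statements (10) and (11) give $f(a+t)\le t$ for $0\le t\le\lambda$. For $\lambda\le t\le w_2$, the set $\{1,2\}$ gives $f(a+t)\le\lambda\le t$. Thus

$$f(z)\le z-a\qquad\text{for }a\le z\le a+w_2 .$$

Let $z_1,z_2\ge0$ with $z_1+z_2\le d$. If one of them is at most $a$, the set $\{1\}$ shows that its value of $f$ is at most 0, and monotonicity suffices.

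Otherwise both exceed $a$. We have $d=a+w_2+w(L)$ and $w(L)\le3Q+1<a$, so both are less than $a+w_2$. Therefore

$$f(z_1)+f(z_2)\le z_1+z_2-2a\le z_1+z_2-\bar w(C)\le f(z_1+z_2),$$

where the last step follows from (3). So $f$ is superadditive.

**2. Some integer in the interval is not a subset sum.** Let $s$ be the smallest one. Put $t=w_g+s+\tfrac38$ and $z=a+t$, so that

$$2Q+\tfrac{11}8\le t\le\lambda-\tfrac58 .$$

We claim that $f_T(z)\ge t+\tfrac18$ for every set $T$ admissible for $z$. If $1\notin T$, then $f_T(z)\ge z-\bar w_2=t+\tfrac18$. If $1,2\in T$, then $f_T(z)\ge\lambda>t+\tfrac18$.

It remains to consider $T=\{1\}\cup J$ with $J\subseteq L$. Here $f_T(z)=\max\{t,w(J)\}$, and admissibility means

$$t\le w(J)+v(L\setminus J)+\varepsilon. \tag{12}$$

Suppose that $w(J)<t+\tfrac18$. By integrality, $w(J)\le w_g+s$. Deleting $e$ from $J$ preserves this bound and leaves the right-hand side of (12) unchanged, so we assume $e\notin J$. Recall that $(n+1)\varepsilon=\tfrac14$.

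- If $g\notin J$, the right-hand side of (12) is at most $Q+Q+1+\tfrac14<t$.
- If $g\in J$, the $q$-items of $J$ sum to at most $s$. As $s$ is not a subset sum, they sum to at most $s-1$. The right-hand side of (12) is then at most $w_g+(s-1)+1+\tfrac14<t$.

Both contradict (12), which proves the claim. Hence $f(z)\ge t+\tfrac18$.

Now write $2z=a+w_2+t'$, where $t'=2t-\lambda+\tfrac18$. We have $t'\ge0$ because $H\le Q$, and $t'\le t-\tfrac12<w_g+s$. By (11), $t'$ is reachable. So $2z\le d$, and (10) gives

$$f(2z)\le\lambda+t'=2t+\tfrac18<2t+\tfrac14\le2f(z).$$

Thus $f$ is not superadditive. $\square$

## 5 Conclusion

For the flow covers of Shebalov and Klabjan, the difficulty of evaluating the lifting function does not determine the difficulty of recognizing sequence independence. For minimal covers with nondecreasing bounds, evaluation is NP-hard while recognition needs only sorting. Allowing decreasing bounds makes recognition NP-complete, and allowing items lighter than the excess makes it $\Pi_2^p$-complete.

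The hardness results depend on large numbers. For integer data, the triples $(w(T),\bar w(T),\beta(T))$ can be listed by dynamic programming. Together with Appendix A, this gives a pseudopolynomial test for every cover.

We do not know whether the polynomial test of Corollary 1 extends to covers with a fixed number of items lighter than the excess. It would also be useful to know how often the minimal covers generated in practice pass the test.

## A Proof of membership in Theorem 4

Scale the data to integers. We show that if superadditivity fails, then it fails at a pair of multiples of $1/5$.

If $f(0)>0$, the pair $(0,0)$ is such a violation. Otherwise every violating pair has $z_1,z_2>0$.

Let $k$ be an integer with $0\le k<d$. On $(k,k+1]$ the family of admissible sets is constant. On this interval each $f_T$ is either an integer constant or $z$ minus an integer. Two different functions of these forms can meet only at an integer. Hence $f$ itself has one of the two forms on $(k,k+1]$.

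Write a violating pair as $z_i=k_i+\theta_i$, with $k_i$ integer and $0<\theta_i\le1$. Divide the square of values $\theta$ into the triangles $\theta_1+\theta_2\le1$ and $\theta_1+\theta_2>1$. Since $d$ is an integer, $z_1+z_2\le d$ holds throughout the triangle that contains the violation. On that triangle

$$f(z_1)+f(z_2)-f(z_1+z_2)=\sigma_0+\sigma_1\theta_1+\sigma_2\theta_2,$$

where $\sigma_0$ is an integer and $\sigma_1,\sigma_2\in\{-1,0,1\}$.

This affine function is positive somewhere on the triangle, so it is at least 1 at a vertex of the closure. Each vertex is within $\ell_1$-distance $3/5$ of an interior point whose coordinates are multiples of $1/5$. For the lower triangle these points are $(\tfrac15,\tfrac15)$, $(\tfrac35,\tfrac15)$ and $(\tfrac15,\tfrac35)$. For the upper triangle they are the reflections of these points in the center of the square. At the point chosen, the violation is at least $2/5$.

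By Proposition 2, $f$ therefore fails to be superadditive exactly when the following holds. There exist nonnegative multiples $z_1,z_2$ of $1/5$ and a set $T$ admissible for $z_1+z_2$ such that, for all sets $T_1$ and $T_2$ admissible for $z_1$ and $z_2$ respectively,

$$f_{T_1}(z_1)+f_{T_2}(z_2)>f_T(z_1+z_2).$$

Admissibility of $T$ gives $z_1+z_2\le d$, so all quantified objects have polynomial size. This is a $\Sigma_2^p$ statement, and hence superadditivity is in $\Pi_2^p$. $\square$
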